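\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\obey}{\mathit{obey}}
\newcommand{\emp}{\langle\rangle}

\title{On Contingent Planning and\\ Quantifier Alternation in HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence of a conformant plan is expressed by a single $\exists\forall$ HyperLTL sentence about the executions of a planning problem.
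We ask how much sensing this correspondence tolerates.
We describe an agent's sensor by a finite automaton and count its \emph{alarms}, the observations whose timing the environment controls.
Suppose that the sensor is \emph{flexible}, i.e., wherever it can loop, it leaves the agent a choice of action.
If the maximal number of alarms is $d$, then plan existence needs exactly $2d+2$ quantifier blocks, the first of them existential.
If the number is unbounded, no HyperLTL sentence expresses it.
For teams with flexible sensors, plan existence is expressible exactly when one agent has boundedly many alarms and the others have none.
For a single agent, we also characterize expressibility without assuming flexibility.
The lower bounds rest on a new, depth-optimal lower bound for skewed Sipser functions against circuits of fixed polynomial size.
\end{abstract}

\section{Introduction}

In this paper, we relate a resource of a planning agent, its ability to sense, to a resource of a temporal logic, its quantifier alternations.

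\paragraph{Conformant Planning as a Hyperproperty}
Beutner and Finkbeiner \cite{BF25} associate with a planning problem $\calP$ a transition system $\calT_\calP$ whose traces are the executions of $\calP$.
They express the existence of a conformant (i.e., sensorless) plan by the HyperLTL sentence
\[
\exists\pi_1.\,\forall\pi_2.\ \big(\square\,\mathit{sameAction}(\pi_1,\pi_2)\big)\to\lozenge\,\goal_{\pi_2}.
\]
This is more than a reduction between decision problems.
The system is just the planning problem itself, and the sentence depends only on the names of the actions.
They remark that an analogous result for multi-agent planning with observations appears difficult.

\paragraph{How Much Sensing Can HyperLTL Afford?}
A conformant plan is a sequence, so it fits on one trace.
A contingent plan is a tree, and a sentence has only a fixed number of trace variables.
For which sensors is plan existence still a HyperLTL property of $\calT_\calP$, and which quantifier prefix does it need?

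The answer depends on who decides \emph{when} information arrives.
If the agent may use a sensing action $\ell$ times, its plan has boundedly many branches, and one existential block can guess them all.
Now suppose that the agent hears a bell that rings at most once, at a time chosen by the environment.
Its plan can have arbitrarily many branches.
Still, we can say that there \emph{exists} a course of action during silence, such that for \emph{every} time the bell rings, there \emph{exists} a continuation that succeeds on \emph{every} execution.
We call such an observation an \emph{alarm}.

\paragraph{Every Alarm Costs Two Quantifier Blocks}
Our main result is that this recursion is optimal.
We model a sensor as a finite automaton over actions and observations, and let $d$ be the supremum of the number of alarms along its paths.
We call it \emph{flexible} if every strongly connected component with a cycle offers the agent a choice of action within that component.
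Given two or more actions, this holds for every sensor that does not depend on them.
For a flexible sensor with $d<\infty$, plan existence is definable with prefix $(\exists^*\forall)^{d+1}$.
It is not definable with fewer blocks, nor with $2d+2$ blocks starting with $\forall$.
If $d=\infty$, it is not definable at all (Theorem~\ref{thm:main}).
Table~\ref{tab:ex} lists examples.
Without flexibility, we still determine which sensors admit a definition (Theorem~\ref{thm:all}).

\begin{table}[t]
\centering
\caption{Optimal alternation patterns, assuming at least two non-sensing actions.}\label{tab:ex}
\smallskip
\begin{tabular}{lcl}
\toprule
\textbf{What the agent observes} & $d$ & \textbf{Prefix}\\
\midrule
nothing (conformant planning) & $0$ & $\exists\forall$ \cite{BF25}\\
the results of at most $\ell$ sensing actions & $0$ & $\exists^*\forall$\\
$\ell$ fluents that only change from false to true & $\ell$ & $(\exists^*\forall)^{\ell+1}$\\
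one fluent that changes freely & $\infty$ & not definable\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Teams}
We also give the exact answer for teams of agents with flexible sensors (Theorem~\ref{thm:team}).
Agents without alarms cost no additional quantifier block.
Two agents with one alarm each already make plan existence undefinable.

\paragraph{Scope}
Our lower bounds concern sentences that depend on the sensor, but not on the state space, and that are evaluated on $\calT_\calP$.
They do not exclude reductions that rebuild the system or let the formula grow with it.
The main text sketches the proofs, and the appendices give them in full.

\section{Related Work}

\paragraph{Hyperproperties and Planning}
Our starting point is \cite{BF25}, which gives the upper bound for agents that observe nothing.
In the opposite direction, HyperLTL verification has a sound but incomplete translation \cite{BF24} into QDec-POMDPs \cite{BSZ13}.
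Hyperlogics have been used to specify robot motion plans \cite{WNP20} and multi-agent path planning \cite{FA26}.
In those works, a plan is a fixed number of paths.
Pontiggia et al.\ \cite{PMA25} treat decentralized planning in a probabilistic hyperlogic that quantifies over policies directly.
We are not aware of earlier lower bounds on the trace quantifiers needed to express plan existence.

\paragraph{Limited Sensing}
The complexity of planning depends strongly on observability \cite{Reif84,Rin04}.
Plans with boundedly many branch points were studied by Meuleau and Smith \cite{MS03} and by Bonet \cite{Bon10}, who showed that their existence has the complexity of conformant planning.
They correspond to our case $d=0$.
Multi-player games with private information are undecidable \cite{PR79,PR90}, which already rules out a HyperLTL definition for unrestricted teams.
We locate the boundary.

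\paragraph{Alternation Hierarchies}
The alternation hierarchy of HyperLTL is strict \cite{Rabe16,FKTZ25}.
This does not tell us the level of a given property.
Fortin et al.\ \cite{FKTZ25} transfer strictness from first-order logic on words, using models in which each trace represents one position.
In $\calT_\calP$, every action sequence occurs, so a trace can represent any \emph{set} of positions.
The hierarchy for monadic second-order logic on words collapses, so we need a different method.

\paragraph{Circuit Lower Bounds}
We translate quantifiers into gates and apply random restrictions, following Furst, Saxe, and Sipser \cite{FSS84}.
Combined with our reduction, the classical depth hierarchy \cite{Sip83,Has86} would suffice for a single agent with $d=\infty$.
For finite $d$, the circuits are skewed: in $n$ steps, the agent has exponentially many options, but an alarm has only $n$ times at which to ring.
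Chen, Oliveira, Servedio, and Tan \cite{COST16} introduced skewed Sipser functions of depth $2k+1$ and proved near-optimal size bounds against circuits of depth $k$.
That would account for only about half of our quantifier blocks.
Theorem~\ref{thm:circuit} reaches the full depth, with a much weaker size bound.
We borrow from \cite{COST16} the idea of projecting a small gadget to a single variable.
The additional ingredient is Lemma~\ref{lem:thin}, which lets one gadget remove two circuit layers instead of one.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and fix finite non-empty sets $A$ of actions and $O$ of observations, together with a default action $a_*\in A$.

\subsection{Contingent Planning}

\begin{definition}
A \emph{planning problem} is a tuple $\calP=(S,s_0,G,\eff)$ with a finite set $S$ of states, $s_0\in S$, goal states $G\subseteq S$, and $\eff:S\times A\to 2^{O\times S}$.
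Action $a$ is \emph{applicable} in $s$ if $\eff(s,a)\neq\emptyset$.
\end{definition}

As in \cite{BF25}, inapplicable actions lead to an error state $\lightning\notin G$.
We add an observation $\bot$, let $O_\bot=O\cup\{\bot\}$, and put $\eff(s,a):=\{(\bot,\lightning)\}$ if $a$ is not applicable in $s$ or $s=\lightning$.
An \emph{execution} is a finite or infinite sequence $s_0(a_1,o_1)s_1(a_2,o_2)s_2\cdots$ with $(o_i,s_i)\in\eff(s_{i-1},a_i)$.
Every finite execution can be continued with every action.

A \emph{history} is a finite word over $A\times O_\bot$, and $\emp$ is the empty history.
The history of a finite execution is obtained by deleting its states.
A \emph{plan} is a function $\sigma$ from histories to actions.
A history or execution \emph{follows} $\sigma$ if each of its actions is the value of $\sigma$ on the preceding history.
The plan is \emph{winning} if every infinite execution that follows it visits $G$.
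For $|O|=1$, this is conformant planning in the sense of \cite{BF25}, provided that all actions are applicable in goal states and stay in $G$.

A history is \emph{open} if it is the history of a finite execution that avoids $G$.
An open history containing $\bot$ has open extensions under all action sequences.
Together with K\"onig's lemma, this gives the following fact.

\begin{lemma}\label{lem:open}
A plan is winning iff only finitely many open histories follow it.
In that case, none of them contains $\bot$.
\end{lemma}

\subsection{Transition Systems and HyperLTL}

We extend the system $\calT_\calP$ of \cite{BF25} by observations.
Its locations are triples $(s,a,o)$, labeled with $\mathit{act}_a$, $\mathit{obs}_o$, and, if $s\in G$, with $\goal$.
It starts in $(s_0,a_*,\bot)$ and moves from $(s,a,o)$ to $(s',a',o')$ whenever $(o',s')\in\eff(s,a')$.
A \emph{trace} is the label sequence of an infinite path.
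We write $\pi[n]$ for the history formed by the first $n$ steps of a trace $\pi$.

A HyperLTL sentence \cite{CFK14} has the form $\mathbb{Q}_1\pi_1\dots\mathbb{Q}_\ell\pi_\ell.\,\psi$.
Each $\mathbb{Q}_i\in\{\exists,\forall\}$ ranges over traces, and $\psi$ is an LTL formula that reads them synchronously.
A $\Sigma_j$ sentence has $j$ alternating, possibly empty, blocks of quantifiers, starting with $\exists$.
A $\Pi_j$ sentence starts with $\forall$.
Thus $\Pi_j$ contains all sentences with fewer than $j$ blocks.
We use Kamp's theorem \cite{Kamp68,GPSS80}: every property of infinite words that is definable in first-order logic with order, FO[$<$], is definable in LTL.

\subsection{Sensors}

\begin{definition}
A \emph{sensor} $\calM$ is a deterministic automaton over $A\times O$ with a finite state set $Q$, an initial state $q_0$, and a partial transition function.
Every state is reachable and has an outgoing edge.
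A problem $\calP$ \emph{respects} $\calM$ if $\calM$ can read every $\bot$-free history of an execution of $\calP$.
A sentence $\varphi$ \emph{defines plan existence for} $\calM$ if, for all $\calP$ that respect $\calM$, we have $\calT_\calP\models\varphi$ iff $\calP$ has a winning plan.
\end{definition}

We write $(q,a,o)$ for the edge that leaves $q$ with label $(a,o)$.
A \emph{component} is a strongly connected component of $\calM$.
An edge is \emph{internal} if it stays in its component.

\begin{definition}
An edge $(q,a,o)$ is an \emph{alarm} if there is an internal edge $(q,a,o')$ with $o'\neq o$.
The \emph{alarm number} $d(\calM)\in\mathbb{N}\cup\{\infty\}$ is the supremum of the number of alarms on a path from $q_0$, counted with repetitions.
A \emph{choice state} is a state with two outgoing internal edges that carry different actions.
The sensor is \emph{flexible} if every component with an internal edge contains a choice state.
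\end{definition}

The environment can postpone an alarm by answering $o'$.
Note that $d(\calM)=\infty$ iff some alarm is internal.

All sensors in Table~\ref{tab:ex} are flexible.
In the second row, the state counts the sensing actions used, and other actions loop with a blank observation.
Every outcome of a sensing action increases the counter, so none is an alarm.
In the third row, states and observations are subsets of $[\ell]$, with $q_0=\emptyset$ and an edge from $q$ to $o$ for all actions and all $o\supseteq q$.
Its alarms are the edges with $o\neq q$.

\section{Contingent Planning as a Hyperproperty}\label{sec:upper}

Fix a sensor $\calM$ with $d=d(\calM)<\infty$, and let $b=|O|^{|Q|}$.
Between two alarms, a plan has at most $b$ branches.
We guess these branches as traces, and guess again when an execution leaves them.

\paragraph{Traces as Plans}
A tuple $\bar\rho=(\rho_1,\dots,\rho_b)$ of traces defines a plan $\sigma_{\bar\rho}$.
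On history $h$, it plays the next action of the first $\rho_i$ with $\rho_i[|h|]=h$, and it plays $a_*$ if there is none.
Given also a history $h$ and a trace $\pi$, the \emph{exit time} $e$ is the least $n>|h|$ such that $\pi[n]\neq\rho_i[n]$ for all $i$, or $\infty$ if there is no such $n$.
We write $\obey(h,\bar\rho,\pi)$ if $\pi[|h|]=h$ and, for all $|h|\le n<e$, the action of $\pi$ after $\pi[n]$ is $\sigma_{\bar\rho}(\pi[n])$.

\begin{definition}\label{def:win}
Let $\Win_0(h):=\mathit{false}$ and
\[
\Win_{j+1}(h):=\exists\bar\rho.\,\forall\pi.\ \big(\square\neg\goal_\pi\land\obey(h,\bar\rho,\pi)\big)\to\big(e<\infty\land\Win_j(\pi[e])\big).
\]
Define $\varphi_\calM:=\Win_{d+1}(\emp)$.
\end{definition}

Each exit time is uniquely determined by, and FO[$<$]-definable from, the traces quantified so far.
Moreover, $\Win_j$ occurs positively, and the set of traces is non-empty.
We can therefore move all trace quantifiers to the front, leaving an FO[$<$] body.
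By Kamp's theorem, $\varphi_\calM$ is a HyperLTL sentence with prefix $(\exists^b\forall)^{d+1}$.

\begin{theorem}[Soundness and Completeness]\label{thm:upper}
If $d=d(\calM)<\infty$, then the $\Sigma_{2d+2}$ sentence $\varphi_\calM$ defines plan existence for $\calM$.
\end{theorem}
\begin{proof}[Proof Sketch]
If the sentence holds, the agent plays $\sigma_{\bar\rho}$ until the exit time and then switches to the witnesses for the new history.
Conversely, given a winning plan, we let $\bar\rho$ cover all of its open histories that need no further alarm.
Every exit then uses an alarm, so there are at most $d$ exits.
See Appendix~\ref{app:upper}.
\end{proof}

\section{Circuit Evaluation as Planning}\label{sec:lower}

To show that no quantifier block can be saved, we turn a hypothetical sentence into a small circuit for a function that has none.

\subsection{Skewed Sipser Functions}

A \emph{$\Pi_j$-circuit} is a tree with $j$ alternating layers of AND and OR gates of unbounded fan-in, with AND at the root.
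It has \emph{arity} $c$ if each leaf is an arbitrary Boolean function of at most $c$ variables.
Its \emph{size} is its number of nodes.
Define
\begin{align*}
\mathsf{S}_k^{u,N}(z)&:=\bigvee_{x_1\in[N]}\bigwedge_{t_1\in[u]}\cdots\bigvee_{x_k\in[N]}\bigwedge_{t_k\in[u]}z_{x_1t_1\cdots x_kt_k},\\
\mathsf{R}_k^{u,N}(z)&:=\bigvee_{x_1\in[N]}\bigwedge_{t_1\in[u]}\cdots\bigvee_{x_k\in[N]}\bigwedge_{t_k\in[u]}\bigvee_{y\in[N]}z_{x_1t_1\cdots x_kt_ky}.
\end{align*}
Up to its bottom fan-in, $\mathsf{R}_k$ is the function of \cite{COST16}.
For constant $u$, both functions have DNFs of size polynomial in $N$.
So it is essential below that $u$ is chosen after the exponent $c$.

\begin{theorem}\label{thm:circuit}
For all $k,c\ge1$ there is a $u$ such that, for all sufficiently large $N$, no $\Pi_{2k}$-circuit of size at most $N^c$ and arity $c$ computes $\mathsf{S}_k^{u,N}$.
The same holds for $\Pi_{2k+1}$-circuits and $\mathsf{R}_k^{u,N}$, for all $k\ge0$.
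\end{theorem}
\begin{proof}[Proof Sketch]
We keep one random variable below each lowest OR of $\mathsf{R}_k$.
Each lowest AND becomes a \emph{gadget} of a few bits.
Every lowest gate of the circuit is then antitone in some bit of every gadget, so it cannot certify that a gadget is true.
We now fix most gadgets to random \emph{false} values.
Such values can satisfy whatever true gadgets can satisfy, and this lets us apply a switching argument twice.
Both the circuit and the function lose two layers.
See Appendix~\ref{app:circuit}.
\end{proof}

\subsection{The Planning Encoding}\label{sec:enc}

A \emph{$k$-chain} in $\calM$ is a path from $q_0$ that visits choice states $p_1,\dots,p_k$ in this order and uses an alarm between $p_i$ and $p_{i+1}$ for every $i<k$.
We build planning problems from three operations, all of which move along edges of $\calM$.
\begin{itemize}
\item \emph{Walk} along a fixed path.
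Only the action of the next edge is applicable, and it yields the observation of that edge.
\item \emph{Read a bit} at a choice state $p$.
Fix two cycles from $p$, of length at most $|Q|$, whose first actions differ.
Both actions are applicable.
The agent's choice is the bit, and we walk along the corresponding cycle.
\item \emph{Announce} $t\in[u]$ at an alarm $(q,a,o)$.
Fix a cycle of length at most $|Q|$ that starts with $(q,a,o')$, where $o'\neq o$.
Walk around it $t-1$ times, then take the alarm.
\end{itemize}
During an announcement, the action at $q$ is always $a$.
So the history tells the agent which action to play, and it reveals $t$ once the alarm occurs.

\begin{definition}\label{def:pz}
Fix a $k$-chain, let $N=2^n$, and let $z$ be an input of $\mathsf{S}_k^{u,N}$.
In its first step, the problem $\calP_z$ non-deterministically stores a hidden tuple $t\in[u]^k$.
It walks along the chain, reads $n$ bits forming $x_i\in[N]$ at $p_i$, and announces $t_i$ at a fixed alarm between $p_i$ and $p_{i+1}$.
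The entry $t_k$ is never announced.
States record $t$ and the history so far.
After $x_k$ has been read, no action is applicable, and the state is a goal iff $z_{x_1t_1\cdots x_kt_k}=1$.
There are no other goal states.
\end{definition}

\begin{theorem}\label{thm:lower}
If $\calM$ has a $k$-chain, then no $\Pi_{2k}$ sentence defines plan existence for $\calM$.
\end{theorem}
\begin{proof}[Proof Sketch]
The problem $\calP_z$ has a winning plan iff $\mathsf{S}_k^{u,N}(z)=1$.
Its executions enter $\lightning$ after $O(n)$ steps, and finitely many representatives suffice for the infinite remainders of the traces.
Each trace quantifier thus becomes a gate of fan-in $N^{O(1)}$.
Alarms carry so little information that this exponent does not depend on $u$, contradicting Theorem~\ref{thm:circuit}.
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Exact Level}

Let $\calM$ be flexible, and take a path with $k-1$ alarms.
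Before each alarm, insert a detour to a choice state in the component of its source.
Then extend the path to a component with an internal edge, and on to a choice state.
The result is a $k$-chain.
Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give our main result.

\begin{theorem}\label{thm:main}
Let $\calM$ be a flexible sensor and $d=d(\calM)$.
If $d<\infty$, plan existence for $\calM$ is defined by a $\Sigma_{2d+2}$ sentence and by no $\Pi_{2d+2}$ sentence.
If $d=\infty$, it is defined by no HyperLTL sentence.
\end{theorem}

The next three results are also proved in Appendix~\ref{app:lower}.

\paragraph{Beyond Flexible Sensors}
If a component offers the agent no choice of action, even its internal alarms are harmless for definability.

\begin{theorem}\label{thm:all}
For an arbitrary sensor $\calM$, plan existence is definable in HyperLTL iff no component of $\calM$ contains both a choice state and an internal alarm.
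\end{theorem}

\paragraph{Full Observability}
Undefinability does not rely on hidden information.

\begin{corollary}\label{cor:fond}
If $|A|,|O|\ge2$, no HyperLTL sentence defines plan existence on the problems in which the history of an execution determines its current state.
\end{corollary}

\paragraph{Computational Complexity}
The growing number of alternations does not come with a growing complexity class.
For every finite $d$, we stay within the bound for explicit-state games without observations \cite{Reif84}.

\begin{proposition}\label{prop:pspace}
If $d(\calM)<\infty$, plan existence for explicitly given problems that respect $\calM$ is in PSPACE.
\end{proposition}

\section{Multi-Agent Planning}\label{sec:team}

For a team of $m\ge2$ agents, as in QDec-POMDPs \cite{BSZ13}, let $A=\prod_iA_i$ and $O=\prod_iO_i$.
The \emph{local history} of agent $i$ keeps the $i$th entry of every action and observation, and keeps $\bot$.
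A \emph{joint plan} is a plan $(\sigma_1,\dots,\sigma_m)$ in which $\sigma_i$ chooses from $A_i$ based on the local history of agent $i$.
A problem respects sensors $\calM_1,\dots,\calM_m$ if each $\calM_i$ can read all $\bot$-free local histories of agent $i$ that occur in it.
We now ask for a sentence that holds in $\calT_\calP$ iff such a problem has a winning joint plan.

\begin{theorem}\label{thm:team}
Let $\calM_1,\dots,\calM_m$ be flexible sensors with alarm numbers $d_1\ge\dots\ge d_m$.
If $d_1<\infty$ and $d_2=0$, joint plan existence is defined by a $\Sigma_{2d_1+2}$ sentence and by no $\Pi_{2d_1+2}$ sentence.
Otherwise, it is defined by no HyperLTL sentence.
\end{theorem}
\begin{proof}[Proof Sketch]
The plans of agents without alarms can be guessed in the first block.
If two agents have an alarm, we announce a whole tuple from $[u]^k$ to each, and ask both for $x_1,\dots,x_k$.
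Comparing their answers forces $x_i$ to depend only on $t_1,\dots,t_{i-1}$.
This is the consistency test of two-prover proofs \cite{FRS94}, and it encodes $\mathsf{S}_k$ for every $k$.
See Appendix~\ref{app:team}.
\end{proof}

\section{Conclusion and Future Work}

Conformant planning is the first level of a strict hierarchy of planning problems inside HyperLTL.
For flexible sensors, each alarm adds exactly two quantifier blocks, and unboundedly many alarms, or alarms for two agents, lead out of the logic.
We have not determined the exact level for sensors that are definable but not flexible.
It would also be interesting to find the best dependence of $u$ on $c$ in Theorem~\ref{thm:circuit}.
Finally, Proposition~\ref{prop:pspace} suggests looking for a syntactic fragment of HyperLTL that contains the sentences $\varphi_\calM$ and avoids the exponential cost of each alternation.

\appendix

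\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{lemma}\label{lem:leaves}
Consider a finite tree of histories with root $h$.
Suppose that all of them follow one plan and are read by $\calM$ without an alarm after $h$.
Then the tree has at most $b=|O|^{|Q|}$ leaves.
\end{lemma}
\begin{proof}
The children of a node share their last action, so there are at most $|O|$ of them.
If there are two or more, none uses an internal edge, since the others would then use alarms.
A path in $\calM$ has fewer than $|Q|$ non-internal edges.
So each branch contains fewer than $|Q|$ branching nodes.
\end{proof}

To reuse the argument for teams, let $X$ be any set of traces.
Define $\Win_j^X$ as in Definition~\ref{def:win}, with $\pi\in X$ in place of $\square\neg\goal_\pi$.

\begin{lemma}\label{lem:sound}
If $\Win^X_j(h)$ holds, there is a plan $\sigma$ such that no trace in $X$ extends $h$ and follows $\sigma$ after $h$.
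\end{lemma}
\begin{proof}
The case $j=0$ is vacuous.
Let $\bar\rho$ witness $\Win^X_{j+1}(h)$.
From $h$, play $\sigma_{\bar\rho}$ until the first longer history $h'$ that belongs to no $\rho_i$.
If $\Win^X_j(h')$ holds, continue with the plan that the induction hypothesis gives for $h'$.
Otherwise, continue arbitrarily.
Suppose that $\pi\in X$ extends $h$ and follows this plan after $h$.
Then $\obey(h,\bar\rho,\pi)$ holds, so $e<\infty$ and $\Win^X_j(\pi[e])$.
But $\pi$ follows the plan chosen for $\pi[e]$ from there on, a contradiction.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\sigma$ be a plan, and let $Z$ be the set of histories $\pi[n]$, for $\pi\in X$, that follow $\sigma$.
If $Z$ is finite and $\calM$ reads all its members, then $\Win^X_{d+1}(\emp)$ holds.
\end{lemma}
\begin{proof}
This is trivial for $X=\emptyset$, so assume $\emp\in Z$.
We show by induction on $j$ that $\Win^X_{j+1}(h)$ holds for each $h\in Z$ after which $\calM$ permits at most $j$ further alarms.

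Let $Z_h$ consist of the members of $Z$ that extend $h$ without a further alarm, including $h$.
By Lemma~\ref{lem:leaves}, it has at most $b$ leaves.
Each leaf is the history of a finite execution, which we continue according to $\sigma$.
Let $\bar\rho$ list the resulting traces, with repetitions if needed.
Then $\sigma_{\bar\rho}$ agrees with $\sigma$ on all histories of the $\rho_i$, and these include $Z_h$.

Let $\pi\in X$ satisfy $\obey(h,\bar\rho,\pi)$.
For $|h|\le n<e$, the history $\pi[n]$ belongs to some $\rho_i$, so the next action of $\pi$ agrees with $\sigma$.
Hence $\pi[n]\in Z$ for all finite $n\le e$.
As $Z$ is finite, $e<\infty$.
Since $\pi[e]\in Z\setminus Z_h$, an alarm has occurred after $h$.
So $j\ge1$, at most $j-1$ alarms remain, and the induction hypothesis gives $\Win^X_j(\pi[e])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X$ be the set of traces on which $\goal$ never holds.
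If $\calT_\calP\models\varphi_\calM$, Lemma~\ref{lem:sound} gives a winning plan.
Conversely, let $\sigma$ be winning.
All members of $Z$ are open and follow $\sigma$.
By Lemma~\ref{lem:open}, they are finitely many and $\bot$-free.
As $\calP$ respects $\calM$, Lemma~\ref{lem:complete} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:circuit}}\label{app:circuit}

A Boolean function is \emph{antitone} in a variable if changing that variable from $1$ to $0$ never changes the value from $1$ to $0$.
A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, its \emph{core}.
By the sunflower lemma \cite{ER60}, every family of more than $i!\,m^i$ sets of size $i$ contains a sunflower with $m+1$ members.

\begin{lemma}[Thinning]\label{lem:thin}
Let $F$ be a CNF of width at most $c$ over $m$ disjoint blocks of $N$ variables each.
Independently for each block $\beta$, choose a uniformly random variable $Y_\beta$ in it, and set its other variables to $0$.
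Let $B$ be a set of $r(c+1)$ blocks.
The probability that the restricted function is antitone in none of the $Y_\beta$, $\beta\in B$, is at most $(\gamma m^{2c+1}/N)^r$, where $\gamma=2^c\,c\,(c+1)!$.
\end{lemma}
\begin{proof}
We first simplify $F$, independently of the random choices.
Delete tautological clauses.
For a set $D$ of variables, consider the clauses whose negated variables are exactly $D$.
Let $\calF_D$ be the family of their sets of positive variables.
While $\calF_D$ contains a sunflower with $m+1$ members, replace these members by the core.
This terminates.
It also preserves $F$ on all assignments with at most $m$ ones, since $m$ elements that miss the core cannot meet all $m+1$ members.
Only such assignments survive the restriction.
Afterwards, $|\calF_D|\le(c+1)!\,m^c$.
So $\Lambda_D:=\bigcup\calF_D$ has at most $\lambda:=c\,(c+1)!\,m^c$ elements, and it is disjoint from $D$.

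Suppose that the restricted function is not antitone in $Y_\beta$.
Then $Y_\beta$ occurs positively in a clause all of whose negated variables were chosen.
So there is a set $E_\beta$ of at most $c$ blocks, with $\beta\notin E_\beta$, such that
\begin{equation}\label{eq:list}
Y_\beta\in\Lambda_{\{Y_\alpha\,:\,\alpha\in E_\beta\}}.
\end{equation}
Suppose that this happens for all $\beta\in B$.
Greedily pick $\beta_1,\dots,\beta_r\in B$ with $\beta_j\notin\{\beta_i\}\cup E_{\beta_i}$ for all $i<j$.
This is possible because each pick excludes at most $c+1$ blocks.
Then $E_{\beta_j}$ contains none of $\beta_j,\dots,\beta_r$.

Now fix any sequence of distinct blocks $\beta_j$ and sets $E_{\beta_j}$ with this property.
Expose the choices in all other blocks first, and then those in $\beta_1,\dots,\beta_r$, in this order.
When $Y_{\beta_j}$ is exposed, the right-hand side of \eqref{eq:list} is already determined.
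So all $r$ conditions hold with probability at most $(\lambda/N)^r$.
There are at most $(m(m+1)^c)^r\le(2^cm^{c+1})^r$ sequences, and a union bound gives the claim.
\end{proof}

Next, consider variables with values in $\{0,1\}^v$, which we call \emph{gadgets}.
Every value except $1^v$ is a \emph{decoy}.
A \emph{soft literal} is a condition $g\in C$ on one gadget $g$, where $C\subseteq\{0,1\}^v$ contains a decoy.
A \emph{soft DNF} of width $w$ is a disjunction of terms, each a conjunction of at most $w$ soft literals on distinct gadgets.
A \emph{$p$-restriction} treats the gadgets independently.
It leaves a gadget free with probability $p$, and otherwise fixes it to a uniformly random decoy.
Free gadgets still range over all of $\{0,1\}^v$.
The following lemma adapts the argument of \cite{FSS84}.

\begin{lemma}[Switching]\label{lem:switch}
For all $v,K\ge1$, $w\ge0$, and $\delta>0$ there are $J=J(v,w,\delta,K)$ and $N_0$ such that the following holds for $N\ge N_0$.
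Under an $N^{-\delta}$-restriction, any soft DNF of width $w$ depends on at most $J$ gadgets, except with probability at most $N^{-K}$.
\end{lemma}
\begin{proof}
We use induction on $w$.
A DNF with no terms or with an empty term is constant, which covers $w=0$.
Otherwise, take a maximal family of terms on pairwise disjoint sets of gadgets.
Once $N^{-\delta}\le1/2$, the restriction satisfies each of them, independently, with probability at least $\theta=2^{-(v+1)w}$.
If there are at least $\theta^{-1}K\ln N$ of them, the DNF becomes true except with probability at most $N^{-K}$.

Otherwise, the set $V$ of their gadgets has size $O(\log N)$ and meets every term.
Let $s=\lceil(K+1)/\delta\rceil$.
The probability that at least $s$ gadgets of $V$ stay free is at most $|V|^sN^{-\delta s}\le N^{-K}/2$ for large $N$.
Condition on a restriction of $V$ that leaves fewer than $s$ free.
Each of the at most $2^{vs}$ assignments to these gadgets leaves a soft DNF of width $w-1$ outside $V$.
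Let $J'=J(v,w-1,\delta,K+1)$.
Except with probability at most $2^{vs}N^{-K-1}\le N^{-K}/2$, each of these DNFs depends on at most $J'$ gadgets after the remaining restriction.
So $J=s+2^{vs}J'$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
We first treat $\mathsf{R}_k$, by induction on $k$ and for all $c$.
Each lowest gate of a $\Pi_{2k+1}$-circuit of arity $c$ is an AND, so it computes a CNF of width at most $c$.

For $k=0$, such a CNF would compute the OR of $N>c$ variables.
The all-zero input violates some clause.
Setting a variable outside this clause to $1$ leaves it violated, a contradiction.

Let $k\ge1$, and set
\begin{gather*}
r=2c+3,\qquad v=r(c+1),\qquad \varepsilon=\frac1{4k(2c+1)},\qquad \delta=\frac\varepsilon3,\\
J_1=J(v,c,\delta,c+1),\qquad J_2=J(v,J_1,\delta,c+1),\qquad c'=\max\{J_2,4c/\varepsilon\}.
\end{gather*}
These numbers depend only on $k$ and $c$.
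Let $u'$ be given by the induction hypothesis for $k-1$ and $c'$, and let $u=\max\{u',v\}$.
Suppose that, for arbitrarily large $N$, a $\Pi_{2k+1}$-circuit of size at most $N^c$ and arity $c$ computes $\mathsf{R}_k^{u,N}$.

\emph{Step 1: Pruning.}
In the formula defining $\mathsf{R}_k$, we can delete a child of an OR by setting all its variables to $0$, and a child of an AND by setting them to $1$.
In this way, reduce the fan-in of the lowest ANDs to $v$, that of the other ANDs to $u'$, and that of all but the lowest ORs to $\lfloor N^\varepsilon\rfloor$.
The variables below each lowest OR form a block.
There are $m\le(uN^\varepsilon)^k$ blocks.
For large $N$, we thus have $m\le N$ and $\gamma m^{2c+1}/N\le N^{-1/2}$.

\emph{Step 2: Thinning.}
Keep one random variable in each block, and set the others to $0$.
The $v$ remaining variables below a lowest AND form a gadget.
Apply Lemma~\ref{lem:thin} to every pair of a lowest circuit gate and a gadget.
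The total failure probability is at most $N^c\cdot N\cdot N^{-r/2}<1$.
So we can fix the choices such that every lowest gate $F$ is antitone in some bit $i(F,g)$ of every gadget $g$.

\emph{Step 3: The lowest layer.}
The negation of a lowest gate $F$ is a DNF whose terms mention at most $c<v$ bits.
Delete contradictory terms, and group the literals of each other term by gadget.
Each group is satisfied by a decoy, since it leaves some bit unconstrained.
So $\neg F$ is a soft DNF of width $c$.
Apply an $N^{-\delta}$-restriction.
By Lemma~\ref{lem:switch}, except with probability at most $1/N$, every $F$ now depends on at most $J_1$ gadgets.

\emph{Step 4: The second layer.}
We claim that each restricted $F$ is itself a soft DNF of width $J_1$.
For every satisfying assignment $\alpha$ to the gadgets on which $F$ depends, form the term
\[
\bigwedge_g\ g\in\{\alpha_g,\alpha_g^-\},
\]
where $\alpha_g^-$ is $\alpha_g$ with bit $i(F,g)$ set to $0$.
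Each $\alpha^-_g$ is a decoy, so the literals are soft.
Restrictions preserve antitonicity, so the term implies $F$.
Every satisfying assignment satisfies its own term, which proves the claim.

Each gate in the second-lowest layer is an OR of such functions, and hence a soft DNF of width $J_1$.
Apply a second $N^{-\delta}$-restriction to the free gadgets.
Except with probability at most $1/N$, each of these gates now depends on at most $J_2$ gadgets.

\emph{Step 5: Projection.}
In the pruned formula, a gadget fixed to a decoy makes its AND false.
Each OR directly above the gadgets has $\lfloor N^\varepsilon\rfloor$ of them, and each stays free independently with probability $N^{-2\delta}$.
The expected number of free gadgets below it is $(1-o(1))N^{\varepsilon/3}$.
By a Chernoff bound, with probability $1-o(1)$, all these ORs keep at least $N'=\lceil N^{\varepsilon/4}\rceil$ free gadgets.
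Fix restrictions for which this event and those of Steps 3 and 4 occur.

Keep exactly $N'$ free gadgets below each such OR, and set the other free gadgets to $0^v$.
Identify the $v$ bits of each remaining gadget with one fresh Boolean variable.
The function becomes $\mathsf{R}_{k-1}^{u',N'}$.
In the circuit, the gates of the second-lowest layer become leaves of arity $J_2\le c'$.
We obtain a $\Pi_{2k-1}$-circuit of size at most $N^c\le(N')^{c'}$ for arbitrarily large $N'$.
This contradicts the choice of $u'$.

Finally, consider a $\Pi_{2k}$-circuit of size at most $N^c$ and arity $c$ for $\mathsf{S}_k^{u,N}$.
Substituting an OR of $N$ fresh variables for each variable yields $\mathsf{R}_k^{u,N}$.
Each leaf becomes a function of at most $c$ such ORs.
It is a disjunction of at most $(N+1)^c$ conjunctions of at most $cN$ literals: for each OR, either name a true variable or state that all are false.
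The disjunction merges with the lowest layer, which consists of OR gates.
For large $N$, this gives a $\Pi_{2k+1}$-circuit of size at most $N^{2c+2}$ and arity $1$.
So the value of $u$ for $\mathsf{R}_k$ and $2c+2$ works for $\mathsf{S}_k$ and $c$.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:lower}}\label{app:lower}

Trace quantifiers range over infinite sets.
We make these sets finite by a standard argument with types.

\begin{lemma}\label{lem:tails}
Let $\varphi=\mathbb{Q}_1\pi_1\dots\mathbb{Q}_\ell\pi_\ell.\,\psi$, and let $Y$ be a non-empty set of infinite words.
There are finite sets $U_1,\dots,U_\ell\subseteq Y$ with the following property.
For every set $X$ of finite words of equal length, the truth of $\varphi$ on the trace set $X\cdot Y$ is unchanged when each $\pi_i$ ranges only over $X\cdot U_i$.
\end{lemma}
\begin{proof}
Fix a B\"uchi automaton for $\psi$.
The \emph{type} of a tuple in $Y^\ell$ is the set of states from which the automaton accepts it.
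For $i<\ell$, the type of a tuple in $Y^i$ is the set of types of its extensions in $Y^{i+1}$.
There are finitely many types for each $i$.
By downward induction on $i$, the truth of $\mathbb{Q}_{i+1}\pi_{i+1}\dots\mathbb{Q}_\ell\pi_\ell.\,\psi$ at $(x_1y_1,\dots,x_iy_i)$ depends only on $x_1,\dots,x_i$ and the type of $(y_1,\dots,y_i)$.

Choose $U_1,U_2,\dots$ in turn, such that every tuple in $U_1\times\dots\times U_{i-1}$ realizes all types of its extensions with elements of $U_i$.
Finite sets suffice, and they do not depend on $X$.
We can now restrict the quantifiers one at a time, from the outermost inwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The problem $\calP_z$ of Definition~\ref{def:pz} respects $\calM$, because all operations move along its edges.
The applicable actions are always determined by the history, and a plan that plays another action before the end loses.
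When the reading of $x_i$ begins, the history determines $x_1,t_1,\dots,x_{i-1},t_{i-1}$ and is determined by them.
So the remaining plans realize exactly the tuples of functions $x_i=f_i(t_1,\dots,t_{i-1})$.
Such a plan wins iff $z_{x_1t_1\cdots x_kt_k}=1$ for all $t$.
Hence $\calP_z$ has a winning plan iff $\mathsf{S}_k^{u,N}(z)=1$.

The chain, the readings, and the announcements take at most $k|Q|(n+u)+O(1)$ steps.
So if $n$ is large relative to $u$, every execution is in $\lightning$ at time $H=(k|Q|+1)n$.
The trace set of $\calT_{\calP_z}$ is then $X_z\cdot Y$.
Here $X_z$ consists of the prefixes up to time $H$, and $Y$ consists of all infinite sequences of letters $\{\mathit{act}_a,\mathit{obs}_\bot\}$.
The words in $X_z$ are indexed, possibly with repetitions, by $I=[u]^k\times A^H$.
An index determines the finite execution independently of $z$.
So the word with that index depends on at most one fixed variable of $z$.
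For large $n$, we have $|I|\le N^\kappa$ for an integer $\kappa$ that depends only on $\calM$ and $k$.

Suppose that a $\Pi_{2k}$ sentence with $\ell$ quantifiers defines plan existence for $\calM$.
The sets $U_i$ of Lemma~\ref{lem:tails} do not depend on $u$, $n$, or $z$.
Replace the $i$th quantifier by an AND or OR over $I\times U_i$, and merge the gates of each block.
An empty block gives gates of fan-in one.
At each leaf, the truth of the body is a function of at most $\ell$ variables of $z$.
Let $c=\ell(\kappa+1)+1$.
For every $u$ and all sufficiently large $n$, we obtain a $\Pi_{2k}$-circuit of size at most $N^c$ and arity $c$ for $\mathsf{S}_k^{u,N}$.
As $c$ does not depend on $u$, this contradicts Theorem~\ref{thm:circuit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
A component with a choice state and an internal alarm yields $k$-chains for all $k$.
By Theorem~\ref{thm:lower}, no sentence then defines plan existence.

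Suppose that there is no such component.
If $|A|=1$, use $\forall\pi.\,\lozenge\goal_\pi$.
Otherwise, a trace can encode any set of positions by its actions, as in the embedding of QPTL in \cite{CFK14}.
We may therefore freely combine trace quantifiers with monadic second-order logic over positions.
Such a sentence has a prenex form with an FO[$<$] body, so it is equivalent to a HyperLTL sentence on all systems $\calT_\calP$.
In this logic, we can quantify over finite and infinite words over $A\times O_\bot$, run $\calM$ on them, and say that a history is open.

Let $W(h)$ state that, for some plan, only finitely many open extensions of $h$ follow it after $h$.
By Lemma~\ref{lem:open}, we have to define $W(\emp)$.
The predicate holds on non-open histories and fails on open histories containing $\bot$.
For open $h$, it holds iff some action $a$ satisfies $W(h(a,o))$ for all $o\in O_\bot$.

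We define $W$ on the open $\bot$-free histories by induction over the components, in reverse topological order.
Fix a component $C$.
Call a history \emph{inner} if it is open and $\bot$-free and leads $\calM$ into $C$.
On the non-inner successors of inner histories, $W$ is already defined.
Let $h$ be inner.
An \emph{inner sequence} is a sequence $h=h_0,h_1,\dots$ of inner histories with $h_{i+1}=h_i(a_i,o_i)$.

Suppose first that $C$ has no internal alarm.
Then every action has at most one inner successor.
So $W(h)$ holds iff there are a finite inner sequence $h_0,\dots,h_n$ and a last action $a_n$ such that, for all $i\le n$, every $h_i(a_i,o)$ outside the sequence is non-inner and satisfies $W$.
Indeed, a witnessing plan produces such a sequence, and the converse follows by backward induction.

Otherwise, $C$ has no choice state, so at most one action has an inner successor.
Call $a$ \emph{refuted} at $h_i$ if some non-inner $h_i(a,o)$ violates $W$.
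We claim that $W(h)$ fails iff there is a finite or infinite inner sequence such that, at each $h_i$, every action is refuted, except possibly one that leads to $h_{i+1}$.
Given such a sequence, every plan either follows it forever or plays a refuted action along it, so $W(h)$ fails.
Conversely, if $W(h_i)$ fails, every action has a successor that violates $W$.
For an unrefuted action, this successor is inner.
So there is at most one such action, and we take its successor as $h_{i+1}$, or stop if there is none.

An inner sequence is a set of prefixes of one word, so both conditions are expressible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fond}]
Use the sensor with one state and all edges.
Modify $\calP_z$ so that $t_k$ is also announced, before the goal is determined.
Instead of storing $t$ in advance, decide non-deterministically at each step of an announcement whether the alarm occurs, forcing it at the $u$th step.
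The state is then just the history.
The proof of Theorem~\ref{thm:lower} applies unchanged, for every $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pspace}]
The \emph{belief} of a history is the set of last states of the executions with that history that avoid $G$.
It is non-empty iff the history is open, and it can be updated in polynomial time.
Given a sensor state and a belief, a non-deterministic procedure accepts if the belief is empty.
Otherwise, it guesses an action and rejects if the successor belief for $\bot$ is non-empty.
It calls itself on the successor for each non-internal edge with that action, and rejects if a call rejects.
As $d(\calM)<\infty$, at most one internal edge carries the action.
The procedure continues with that successor in a loop, or accepts if there is none.
By Lemma~\ref{lem:open}, some computation from $q_0$ and $\{s_0\}\setminus G$ accepts iff there is a winning plan.
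The recursion depth is at most $|Q|$, so the claim follows from Savitch's theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:team}}\label{app:team}

\begin{proof}[Proof of Theorem~\ref{thm:team}]
\emph{Upper bound.}
Let $d_1<\infty$ and $d_2=0$, and let $b$ be the largest of the bounds from Lemma~\ref{lem:leaves} for the $m$ sensors.
A $b$-tuple $\bar\tau_i$ of traces defines a local plan $\sigma_{\bar\tau_i}$ for agent $i$ as in Section~\ref{sec:upper}, using local histories.
Let $X$ be the set of traces on which $\goal$ never holds and each agent $i\ge2$ follows $\sigma_{\bar\tau_i}$.
Membership in $X$ is FO[$<$]-definable from the $\bar\tau_i$.
Consider the $\Sigma_{2d_1+2}$ sentence
\[
\exists\bar\tau_2\dots\exists\bar\tau_m.\ \Win^X_{d_1+1}(\emp),
\]
where all histories and actions in $\Win$ are the local ones of agent~1.
Lemmas~\ref{lem:sound} and~\ref{lem:complete} hold for local histories with the same proofs.

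If the sentence holds, Lemma~\ref{lem:sound} gives a local plan $\sigma_1$ that no trace in $X$ follows.
So $(\sigma_1,\sigma_{\bar\tau_2},\dots,\sigma_{\bar\tau_m})$ is winning.

Conversely, let $(\sigma_1,\dots,\sigma_m)$ be winning, and let $Z^*$ be the set of open histories that follow it.
By Lemma~\ref{lem:open}, $Z^*$ is finite and its members are $\bot$-free.
For $i\ge2$, their local histories for agent $i$ follow $\sigma_i$ and contain no alarm.
By Lemma~\ref{lem:leaves}, we can cover them by a $b$-tuple $\bar\tau_i$ of traces that follow the joint plan.
Then $\sigma_{\bar\tau_i}$ agrees with $\sigma_i$ on these local histories.
By induction on $n$, if $\pi\in X$ and agent~1 follows $\sigma_1$ on $\pi[n]$, then $\pi[n]\in Z^*$.
So the set $Z$ of Lemma~\ref{lem:complete} consists of local histories of members of $Z^*$.
It is finite and read by $\calM_1$, and the sentence holds.

\emph{Lower bound from one agent.}
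Let agent~1 run $\calP_z$, while every other agent walks along a fixed infinite path of its sensor.
A joint action is applicable iff all its entries are.
The proof of Theorem~\ref{thm:lower} then excludes $\Pi_{2k}$ sentences for all finite $k\le d_1+1$.
This settles all cases with $d_2=0$.

\emph{Lower bound from two agents.}
Let $d_2\ge1$, and fix any $k$.
Both $\calM_1$ and $\calM_2$ have a path that uses an alarm and then reaches a choice state.
The problem first stores hidden tuples $t,t'\in[u]^k$.
Identifying $[u]^k$ with $[u^k]$, it announces $t$ to agent~1 and reads from it $kn$ bits, which form $x\in[N]^k$.
Concurrently, it announces $t'$ to agent~2 and reads $x'\in[N]^k$.
The other agents, and these two once they have finished, walk along fixed infinite paths.
The problem stops at a fixed time by which both have finished.
Its last state is a goal iff
\[
z_{x_1t_1\cdots x_kt_k}=1\quad\text{and}\quad x_i=x'_i\ \text{ for all $i$ with }(t_1,\dots,t_{i-1})=(t'_1,\dots,t'_{i-1}).
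\]

A joint plan that plays applicable actions amounts to two functions $f,f':[u]^k\to[N]^k$.
Suppose that it wins, and let $t$ and $\tilde t$ agree in their first $i-1$ entries.
The hidden pairs $(t,t)$ and $(\tilde t,t)$ give $f(t)_i=f'(t)_i=f(\tilde t)_i$.
So $f(t)_i$ depends only on $t_1,\dots,t_{i-1}$, and $f$ witnesses $\mathsf{S}_k^{u,N}(z)=1$.
Conversely, if $\mathsf{S}_k^{u,N}(z)=1$, the agents win by using the same witnessing functions.

Let $q$ be the larger number of states of $\calM_1$ and $\calM_2$.
The stopping time can be taken to be $q(kn+u^k)+O(1)$, which is less than $H=(kq+1)n$ once $n$ is large relative to $u$.
Prefixes of traces are indexed by $[u]^{2k}\times A^H$, and each depends on at most one variable of $z$.
As in the proof of Theorem~\ref{thm:lower}, a $\Pi_{2k}$ sentence would give circuits for $\mathsf{S}_k^{u,N}$ whose size exponent and arity do not depend on $u$.
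This contradicts Theorem~\ref{thm:circuit}.
Since $k$ was arbitrary, no sentence defines joint plan existence.
\end{proof}

\end{document}
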